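# A Polynomial Separation Between Fully and Partially Stochastic Infinitely Deep Bayesian ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that partial stochasticity can beat full stochasticity by a power of the sample size under exact Bayesian inference. We study Gaussian regression on a $d$-dimensional cube, with an input density bounded below. The network has a bounded output and a continuous-depth two-layer ReLU block with Ornstein–Uhlenbeck weights. Risk is the squared error of a posterior draw, averaged over sample sizes below $n$.

Suppose the block has at least $n^2$ neurons, all stochastic, with Gaussian initial inner weights and zero initial outer weights. For $d\ge4$, the risk is then at least of order $n^{-(d+5)/(2d+5)}$ for **every** non-constant $C^1$ target, even a linear one. This holds however short the stochastic window is, and whatever data-independent layers follow it. At fixed width we prove a lower bound of order $n^{-26/27}$. It requires only that one stochastic neuron starts with its kink crossing the inputs at a point where the target has non-zero gradient.

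In contrast, take the same block with three extra hidden coordinates, three stochastic scalar weights, and suitable fixed paths for the other weights. It attains the minimax rate on every Hölder class up to a factor $\log^2 n$, and hence risk $n^{-1+o(1)}$ on smooth targets.

## 1. Introduction

A Neural ODE replaces a stack of residual layers by a flow (Chen et al., 2018). Xu et al. (2022) made this model Bayesian by letting the weights follow a diffusion across depth. Calvo-Ordoñez et al. (2024) then confined the noise to part of the network. A *vertical* cut keeps it within a window of depths, and a *horizontal* cut keeps it within a subset of the weights. They proved that such networks can approximate conditional distributions, and their experiments often favoured them over the fully stochastic model.

Similar observations have been made at finite depth (Daxberger et al., 2021; Sharma et al., 2023). The supporting theory concerns expressivity: it shows that partial stochasticity need not lose anything. Linhard & Filippone (2026) give a checkable certificate for this property and note that the choice of stochastic parameters remains open. Expressivity cannot say whether the extra randomness of a fully stochastic network does harm. Any observed harm might be an artefact of approximate inference.

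Contraction theory also suggests that full stochasticity is benign. Fully stochastic finite networks achieve near-minimax rates for suitable priors and architectures (Kong & Kim, 2025; Castillo & Egels, 2025; Nguyen et al., 2026). One might expect an infinitely deep network, which has infinitely many layers with which to correct its own noise, to do at least as well.

We show that this expectation fails for ReLU blocks. Noise at the start of the stochastic window displaces nearby inputs in many nearly independent ways. Later layers see only the displaced point. To undo the displacement they must agree with it in each of many small cells, and the prior charges a fixed number of nats per cell. No amount of later depth avoids this charge. Our contributions are as follows.

- We bound the prior mass that a wide, fully stochastic block, with the initialisation described above, gives to neighbourhoods of any non-constant $C^1$ function. The bound is uniform over the layers that follow. It gives a lower bound on the averaged risk of the ordinary posterior, which no vertical cut removes (Theorem 4.1).
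- We prove a weaker polynomial lower bound at every fixed width, caused by a single stochastic neuron whose initial kink crosses the inputs (Theorem 4.2).
- We construct a horizontal cut of the same block whose ordinary posterior adapts to every Hölder smoothness (Theorem 4.3).

To our knowledge, this is the first polynomial separation between exact posteriors of fully and partially stochastic infinitely deep networks.

## 2. Background and Preliminaries

**Infinitely Deep Bayesian Neural Networks.** The hidden state solves $\dot h_t=f_h(t,h_t;w_t)$. Following Xu et al. (2022), the noise in each stochastic weight is an independent Ornstein–Uhlenbeck (OU) process
$$\mathrm dw_t=-w_t\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad \sigma>0.\tag{1}$$

**Regression.** The inputs $X_i$ are i.i.d. on $\mathcal X=[-1,1]^d$, with a law $P$ whose density is bounded below by a positive constant. We observe $Y_i=f(X_i)+\zeta_i$, where $f:\mathcal X\to[0,1]$ and the $\zeta_i$ are independent standard Gaussians. For functions, $\|\cdot\|$ is the $L^2(P)$ norm. When the density is also bounded above, the minimax squared error on an $\alpha$-Hölder ball is of order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982).

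**Lower Bounds for Posteriors.** The closest results concern Gaussian process priors. Castillo (2008) derived lower bounds on contraction from small-ball probabilities. Giordano et al. (2022) showed that Gaussian processes learn some compositional classes at suboptimal rates. These arguments use the Gaussian law of the output, whereas our output is a nonlinear, and possibly very sensitive, function of the noise.

We combine three familiar ideas instead. They are conditioning on all but finitely many Gaussian directions, a Fano-type volume comparison, and the chain rule for the evidence (Barron, 1999).

**Notation.** We write $z_+=\max(z,0)$. Norms of vectors are Euclidean. Constants $c,C>0$ may change from line to line.

## 3. Method

### 3.1 Vertical Separation of the Weights

Fix a window $[t_1,t_2]$ of positive length. On it, the hidden state $h_t\in\mathbb R^D$ follows a block with $m$ neurons:
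$$\dot h_t=\gamma\sum_{j=1}^m a_j(t)\,\big(v_j(t)\cdot h_t+b_j(t)\big)_+,\qquad h_{t_1}=\iota(x).\tag{2}$$
We call $a_j\in\mathbb R^D$ the *outer* weights and $(v_j,b_j)$ the *inner* weights. The factor $\gamma>0$ is a normalisation, such as $1$ or $m^{-1/2}$.

The fixed map $\iota:\mathcal X\to\mathbb R^D$ represents everything before the window, and we assume that it is bi-Lipschitz. An example is $x\mapsto(x,0)$ followed by a deterministic Lipschitz flow. The output is
$$F(x)=\mathcal G\big(h_{t_2}(x),\,w_{t_2},\,U\big)\in[0,1].\tag{3}$$
Here $\mathcal G$ is any Borel function, $w_{t_2}$ is the final weight vector of the window, and $U$ is any randomness independent of the weights in the window.

Formula (3) allows the weights to be reset or continued after $t_2$. It also allows any number of further deterministic or stochastic blocks, and any bounded readout. The choice $[t_1,t_2]=[0,1]$ means that there is no vertical cut.

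### 3.2 Horizontal Separation of the Weights

A horizontal cut is a set $S$ of scalar weights, together with a $C^1$ mean path $\bar w$ for all weights. A weight outside $S$ equals its mean path. A weight in $S$ equals its mean path plus an independent solution of (1) started from zero. The usual OU prior started from $w_{t_1}$ has $\bar w_t=e^{-(t-t_1)}w_{t_1}$, with $S$ containing every weight.

### 3.3 Inference

All deterministic ingredients are fixed before the data are seen. Let $\Pi$ be the prior, and let $\Pi_k$ be the ordinary posterior after $k$ observations, so that $\Pi_0=\Pi$. Define
$$R_k=\mathbb E\int\|F-f\|^2\,\mathrm d\Pi_k,\qquad \bar R_n=\frac1n\sum_{k=0}^{n-1}R_k .$$
The prior is the same in every term of $\bar R_n$.

## 4. Statistical Guarantees

### 4.1 Fully Stochastic ReLU Blocks Have a Noise Floor

Set $s=\max\{d+5,9\}/2$.

**Theorem 4.1 (wide blocks).** *Let all weights in (2) be independent solutions of (1). Suppose that the outer weights start from zero, that the inner weights start from the stationary law $\mathcal N(0,\sigma^2/2)$, and that $\gamma\ge m^{-1/2}$. Let $f$ be $C^1$ and non-constant. There are $c,\ell_0,n_0>0$, independent of $m$, $\gamma$, $\mathcal G$ and $U$, such that:*

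*(i) whenever $m^{-1/(4d+5)}\le\ell\le\ell_0$,*
$$\Pi\big(\|F-f\|\le c\,\ell^{s}\big)\le\exp(-c\,\ell^{-d});$$

*(ii) whenever $n,m\ge n_0$,*
$$\bar R_n\ge\frac cn\,\min\big\{n^{d/(2s+d)},\ m^{d/(4d+5)}\big\}.$$

*In particular, if $d\ge4$, $n\ge n_0$ and $m\ge n^2$, then $\bar R_n\ge c\,n^{-(d+5)/(2d+5)}$.*

The bound holds for each individual target. A sufficiently wide block therefore cannot exploit smoothness beyond $s$, even when the truth is linear. The window length affects only the constants.

The initial inner weights may also be drawn once and then held fixed. Markov's inequality shows that, for each admissible $\ell$, part (i) holds with a smaller $c$ for all draws outside a set of probability $\exp(-c\ell^{-d})$.

A polynomial floor is already present at fixed width.

**Theorem 4.2 (any fixed width).** *Fix a block and a cut as in Section 3.2. Suppose that $S$ contains $b_1$ and all entries of $a_1$. Suppose that $f$ and $\iota$ are $C^1$ near an interior point $x_*$, that $\nabla f(x_*)\ne0$, and that the function*
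$$x\mapsto\bar v_1(t_1)\cdot\iota(x)+\bar b_1(t_1)$$
*vanishes at $x_*$ with non-zero gradient. Then there is $c>0$, independent of $\mathcal G$ and $U$, such that for all large $J$ and $n$,*
$$\Pi\big(\|F-f\|\le cJ^{-13}\big)\le e^{-cJ},\qquad \bar R_n\ge c\,n^{-26/27}.$$

This effect requires infinite depth. A fixed finite network with a positive continuous prior density gives mass at least $\varepsilon^{C}$ to a small $\varepsilon$-ball around any function it represents. In continuous depth, one moving kink supplies arbitrarily many independent disturbances.

The prior mass bounds also constrain approximate posteriors. Under either theorem, every distribution $Q$ on the weights satisfies the stated lower bound with $\bar R_n$ replaced by $\mathbb E_Q\|F-f\|^2+\mathrm{KL}(Q\|\Pi)/n$. This follows from inequality (4) in the appendix.

### 4.2 A Horizontal Cut Removes the Floor

**Theorem 4.3.** *Let $D\ge d+3$, $m\ge4$, $\gamma>0$, $[t_1,t_2]=[0,1]$ and $\iota(x)=(x,0)$. Let $F$ be one coordinate of $h_1$, clipped to $[0,1]$. There is a horizontal cut with $|S|=3$ and $C^1$ mean paths such that, for every $\alpha,B>0$ and $n\ge2$,*
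$$\sup_{\|f\|_{C^\alpha}\le B}\ \max\{R_n,\bar R_n\}\le C\,n^{-2\alpha/(2\alpha+d)}\log^2n .$$
*The cut does not depend on $n$, $\alpha$ or $B$, and the induced law of $F$ does not depend on $m$ or $\gamma$. All but four neurons have zero outer weights, and their inner weights are arbitrary.*

This cut writes noise only into coordinates that do not carry the input. It implements a variant of a random series prior, and the analysis of such priors is classical (Arbel et al., 2013; Shen & Ghosal, 2015). Its role here is to show that the floor comes from the placement of the noise.

**Corollary 4.4 (separation).** *Let $f$ be $C^\infty$ and non-constant, and let $D\ge d+3$.*

*(a) For $d\ge4$, $m\ge n^2$ and $\gamma\ge m^{-1/2}$, the fully stochastic block of Theorem 4.1 has $\bar R_n\ge cn^{-(d+5)/(2d+5)}$ for large $n$. A horizontal cut of a block of the same size has $\bar R_n\le n^{-1+o(1)}$.*

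*(b) There is a fixed block with five neurons and fixed mean paths that has $\bar R_n\le n^{-1+o(1)}$ with three stochastic weights. With all weights stochastic, it has $\bar R_n\ge cn^{-26/27}$ for large $n$.*

*Proof.* Apply Theorem 4.3 with arbitrarily large $\alpha$. For (a), combine it with Theorem 4.1. For (b), let the kink of the fifth neuron pass through an interior point where $\nabla f\ne0$, and apply Theorem 4.2. ∎

In high dimension, the exponents in (a) approach $1/2$ and $1$. The remaining proofs are in Appendix A.

## 5. Conclusion and Future Work

Under the conditions above, making every weight of an infinitely deep ReLU block stochastic costs a power of the sample size. The cost is paid by the exact posterior, and neither a short window nor further depth removes it. A suitable horizontal cut does.

The results have several limits. We do not claim that either lower-bound exponent is sharp. The bounds concern posterior draws averaged over sample sizes, and the posterior mean could be more accurate. The proofs use the ReLU kink, so they do not cover the softplus activation in the experiments of Calvo-Ordoñez et al. (2024). Finally, our deterministic weights are not learned, and the good cut is specially constructed. It would be valuable to know whether training the initial weights or the hypernetwork finds a cut that avoids the floor.

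## Impact Statement

This work is theoretical. It identifies a way in which a prior can make reported uncertainty shrink more slowly than the data would allow.

## References

Arbel, J., Gayraud, G., and Rousseau, J. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40, 2013.

Barron, A. R. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1999.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

Calvo-Ordoñez, S., Meunier, M., Piatti, F., and Shi, Y. Partially stochastic infinitely deep Bayesian neural networks. *ICML*, 2024.

Castillo, I. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* 2, 2008.

Castillo, I. and Egels, P. Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR* 26, 2025.

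Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.

Daxberger, E., Nalisnick, E., Allingham, J. U., Antorán, J., and Hernández-Lobato, J. M. Bayesian deep learning via subnetwork inference. *ICML*, 2021.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.

Giordano, M., Ray, K., and Schmidt-Hieber, J. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

Kong, I. and Kim, Y. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *JMLR* 26, 2025.

Linhard, M. P. and Filippone, M. Sparsifying stochasticity, not capacity. arXiv:2610.09886, 2026.

Nguyen, H. D., Westerhout, J., and Arbel, J. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.

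Sharma, M., Farquhar, S., Nalisnick, E., and Rainforth, T. Do Bayesian neural networks need to be fully stochastic? *AISTATS*, 2023.

Shen, W. and Ghosal, S. Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* 42, 2015.

Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Xu, W., Chen, R. T. Q., Li, X., and Duvenaud, D. Infinitely deep Bayesian neural networks with stochastic differential equations. *AISTATS*, 2022.

## Appendix A. Proofs

Shift time so that $t_1=0$.

A *tent* on an interval of length $\Delta\le1$ is the nonnegative symmetric triangular function $\eta$ supported there, normalised by $\sigma^{-2}\int(\dot\eta+\eta)^2=1$. Its height is of order $\Delta^{1/2}$ and its integral is of order $\Delta^{3/2}$.

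Tents on disjoint intervals are orthonormal in the Cameron–Martin space of (1). An OU process started from zero can therefore be written as $\sum_k\xi_k\eta_k$ plus a remainder, where the $\xi_k$ are independent standard Gaussians, independent of the remainder. Changing the $\xi_k$ leaves all later weights unchanged.

### A.1 Two Lemmas

The first lemma says that no decoder can recover many inputs after each has been blurred.

**Lemma 1.** *Let $I_1,\dots,I_J\subset\mathcal X$ be segments with lengths in $[r/2,r]$. Suppose that along each segment $f$ is $C^1$ with derivative of absolute value at least $1/M$. Let $u$ be uniform on $\prod_kI_k$, and let $\xi$ be an independent standard Gaussian in $(\mathbb R^D)^J$.*

*Let $\mathcal S\subset(\mathbb R^D)^J$ be Borel. Let $H:\mathcal S\times\prod_kI_k\to(\mathbb R^D)^J$ be a Borel map with values in a ball of radius $Mr\sqrt J$, such that*
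$$|H(\xi,u)-H(\xi',u)|\ge (r/M)\,|\xi-\xi'|.$$
*Then, for every Borel $G:\mathbb R^D\to\mathbb R$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\xi\in\mathcal S,\ \#\{k:|G(H_k(\xi,u))-f(u_k)|\le\varepsilon\}\ge J/2\Big)\le(C\varepsilon/r)^{J/2},$$
*where $C$ depends only on $D$ and $M$.*

*Proof.* We may assume $4M\varepsilon\le r$. Let $W_u$ be the set of points $y$ in the ball for which at least $J/2$ indices satisfy $|G(y_k)-f(u_k)|\le\varepsilon$.

The inverse of $H(\cdot,u)$ is $(M/r)$-Lipschitz, and the Gaussian density is at most one. Given $u$, the probability in question is therefore at most $(M/r)^{DJ}\operatorname{Leb}(W_u)$.

For fixed $y$, the $J$ conditions are independent under the law of $u$, and each has probability at most $4M\varepsilon/r$. The ball has volume at most $(CMr)^{DJ}$. Fubini's theorem gives the bound $(CM^2)^{DJ}\,2^J(4M\varepsilon/r)^{J/2}$. ∎

The second lemma converts small prior mass into posterior risk. It needs no lower bound on the evidence.

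**Lemma 2.** *If $F$ and $f$ take values in $[0,1]$ and $\Pi(\|F-f\|\le\varepsilon)\le e^{-K}$, then for $n\ge2$,*
$$\bar R_n\ge\min\Big\{\frac{\varepsilon^2}8,\ \frac{K-2}{42n}\Big\}.$$

*Proof.* Put $\Delta_i=F(X_i)-f(X_i)$. The log-likelihood ratio of observation $i$ is $L_i=\zeta_i\Delta_i-\Delta_i^2/2$. With $Z_k=\int\exp(\sum_{i\le k}L_i)\,\mathrm d\Pi$, exchangeability gives
$$\mathbb E\,\mathrm{KL}(\Pi_k\|\Pi)=k\,\mathbb E\!\int L_k\,\mathrm d\Pi_k-\mathbb E\log Z_k .$$
Since $Z_{j+1}/Z_j=\int e^{L_{j+1}}\mathrm d\Pi_j$, Jensen's inequality yields $-\mathbb E\log Z_k\le\frac12\sum_{j<k}R_j$.

Gaussian integration by parts in $\zeta_k$ gives
$$\mathbb E\!\int L_k\,\mathrm d\Pi_k\le\mathbb E\Big[\zeta_k\!\int\Delta_k\,\mathrm d\Pi_k\Big]=\mathbb E\operatorname{Var}_{\Pi_k}(\Delta_k)\le\mathbb E\!\int\Delta_k^2\,\mathrm d\Pi_k .$$
Moreover $\mathrm d\Pi_k/\mathrm d\Pi_{k-1}\le e^{|\zeta_k|+1/2}$, and this bound has mean less than $5$. The last expectation is thus at most $5R_{k-1}$.

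Choose $1\le k<n$ with $R_k+R_{k-1}\le4\bar R_n$. Then $\mathbb E\,\mathrm{KL}(\Pi_k\|\Pi)\le21n\bar R_n$. For every distribution $Q$, the data-processing inequality gives
$$\mathrm{KL}(Q\|\Pi)\ge K\,Q(\|F-f\|\le\varepsilon)-\log2 .\tag{4}$$
If $\bar R_n<\varepsilon^2/8$, Markov's inequality gives $\mathbb E\,\Pi_k(\|F-f\|\le\varepsilon)\ge1/2$. Hence $21n\bar R_n\ge K/2-1$. ∎

### A.2 Proof of Theorem 4.1

By homogeneity, rescale $\theta_j=(v_j,b_j)$ to have standard Gaussian marginals. This changes only the diffusion coefficient of the outer weights. Put $\Gamma=\gamma\sqrt m\ge1$ and $\tilde h=(h,1)$. Fix a ball $\mathbb B$ containing the unit neighbourhood of $\iota(\mathcal X)$. Throughout, $\ell$ is sufficiently small.

Choose a cube on which one partial derivative of $f$ is bounded away from zero. In it, place $J\asymp\ell^{-d}$ cubes $Z_k$ of side $\ell$. Their centres $x_k$ lie on a grid of spacing $\Lambda\ell$, where $\Lambda$ is a large constant. Put $p_k=\iota(x_k)$. For a small constant $c_0\le1$, define $\tau$ by
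$$\Gamma\tau^{3/2}=c_0\min\{\ell^{1+d/2},\ell^3\}.\tag{5}$$
Then $\tau\le\ell^2$, so $[0,\tau]$ lies in the window. Let $\eta$ be the tent on $[0,\tau]$.

**Step 1: localised features.** For $\omega\in[1/\ell,2/\ell]$, define
$$q_k^\omega(v,b)=\big((\mathrm i\omega-b)^2-1\big)e^{\mathrm i\omega(b+v\cdot p_k)},\qquad q_k=\operatorname{Re}\ \ell\!\int_{1/\ell}^{2/\ell}q_k^\omega\,\mathrm d\omega,$$
and set
$$\psi_{k,t}(h)=\mathbb E\big[q_k(\theta_1(0))\,(\theta_1(t)\cdot\tilde h)_+\big].$$
We claim that, for $t\le\tau$ and $h\in\mathbb B$,
$$c\,e^{-C|h-p_k|^2/\ell^2}\le\psi_{k,t}(h)\le e^{-c|h-p_k|^2/\ell^2}.\tag{6}$$

Let $\phi$ be the standard Gaussian density and let $\chi(b)=\phi(b)e^{\mathrm i\omega b}$. Then $\chi''=((\mathrm i\omega-b)^2-1)\chi$, and $\int\chi''(b)(z+b)_+\mathrm db=\chi(-z)$.

Write $\theta_1(0)=(v,b)$. The OU transition law gives
$$\theta_1(t)\cdot\tilde h=e^{-t}(v\cdot h+b+\nu N),\qquad \nu^2=(e^{2t}-1)|\tilde h|^2\le C\ell^2,$$
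where $N$ is an independent standard Gaussian. Set $z=v\cdot h+\nu N$ and $y=v\cdot p_k-z$. Integrating first over $b$, we obtain
$$\mathbb E\big[q_k^\omega(\theta_1(0))\,(\theta_1(t)\cdot\tilde h)_+\big]=e^{-t}\,\mathbb E[\phi(z)e^{\mathrm i\omega y}]=\frac{e^{-t}\,e^{-\omega^2\Sigma/2}}{\sqrt{2\pi(1+\operatorname{Var}z)}},$$
where
$$\Sigma=\operatorname{Var}y-\frac{\operatorname{Cov}(y,z)^2}{1+\operatorname{Var}z}\in\Big[\frac{\operatorname{Var}y}{1+\operatorname{Var}z},\ \operatorname{Var}y\Big].$$
Since $\operatorname{Var}y=|h-p_k|^2+\nu^2$ and $\operatorname{Var}z\le C$, this proves (6).

Now take any points $y_k$ within distance $\ell$ of $\iota(Z_k)$. By (6), the matrix $(\psi_{k',t}(y_k))_{k,k'}$ has diagonal entries in $[c_1,1]$, where $c_1>0$ does not depend on $\Lambda$. Because $\iota$ is bi-Lipschitz, we can fix $\Lambda$ so large that its off-diagonal row and column sums are at most $c_1/4$. The off-diagonal part then has operator norm at most $c_1/4$.

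We also need a bound on the Gram matrix of the $q_k$. The Fourier transform of a polynomial times a Gaussian gives
$$\big|\mathbb E\,q_k^\omega\,\overline{q_{k'}^{\omega'}}\big|\le C\ell^{-4}\exp\Big(-\tfrac14(\omega-\omega')^2-\tfrac12|\omega p_k-\omega'p_{k'}|^2\Big).$$
We have $\omega|p_k-p_{k'}|\le|\omega p_k-\omega'p_{k'}|+C|\omega-\omega'|$. The exponent is therefore at most $-(\omega-\omega')^2/8-c|p_k-p_{k'}|^2/\ell^2$.

Averaging over $\omega$ and $\omega'$ bounds each entry by $C\ell^{-3}e^{-c|p_k-p_{k'}|^2/\ell^2}$. Sum over rows, and note that taking real parts does not increase $L^2$ norms. For some constant $C_1$, this gives
$$(\mathbb E\,q_kq_{k'})_{k,k'}\preceq\tfrac12C_1\ell^{-3}I.\tag{7}$$

**Step 2: a typical event.** Define
$$\hat\psi_{k,t}(h)=\frac1m\sum_jq_k(\theta_j(0))(\theta_j(t)\cdot\tilde h)_+,\qquad e_t=\max_k\sup_{\mathbb B}|\hat\psi_{k,t}-\psi_{k,t}|,$$
$$N_t=\sup_{\mathcal H}\Big\|m^{-1/2}\sum_ja_j(t)\theta_j(t)^\top\mathbf 1\{\theta_j(t)\in\mathcal H\}\Big\|_{\mathrm{op}},$$
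where $\mathcal H$ ranges over half-spaces. The vector field $V_t$ in (2) is $\Gamma N_t$-Lipschitz and satisfies $|V_t(h)|\le\Gamma N_t|\tilde h|$.

Fix $c_2\le1$ so small that $\Gamma\int_0^\tau N_t\,\mathrm dt\le c_2\ell$ forces every trajectory from $\iota(\mathcal X)$ to move by at most $\ell$ during $[0,\tau]$. Grönwall's inequality provides such a constant. We show that each of the following events has probability at least $1-e^{-J}$:

- **(E1)** $\Gamma\int_0^\tau N_t\,\mathrm dt\le c_2\ell$;
- **(E2)** $\big(m^{-1}\sum_jq_k(\theta_j(0))\,q_{k'}(\theta_j(0))\big)_{k,k'}\preceq C_1\ell^{-3}I$;
- **(E3)** $J\int\eta(t) e_t\,\mathrm dt\le(c_1/4)\int\eta$.

In each case we use Markov's inequality in the form $\mathbb P(|W|>e\|W\|_{L^J})\le e^{-J}$.

For (E1), condition on $\theta$. Each matrix entry in $N_t$ is then a Gaussian process indexed by half-spaces. These form a VC class, so Dudley's bound applies (van der Vaart & Wellner, 1996, Sections 2.2 and 2.6). Together with Gaussian concentration, it bounds the conditional $L^J$ norm of $N_t$ by $C\sqrt{Jt}\,\Theta_t$, where $\Theta_t^2=m^{-1}\sum_j|\theta_j(t)|^2$.

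Since $J\le m$, Gaussian concentration also gives $\|\Theta_t\|_{L^J}\le C$. By Minkowski's inequality and (5), the left side of (E1) has $L^J$ norm at most $C\sqrt J\,\Gamma\tau^{3/2}\le Cc_0\ell$. Choose $c_0$ small enough.

For (E2) and (E3), we use Rosenthal's inequality (Boucheron et al., 2013, Chapter 15). For i.i.d. copies $W_j$ of $W$, it states that
$$\Big\|\frac1m\sum_j(W_j-\mathbb EW)\Big\|_{L^J}\le C\Big(\sqrt{J/m}\,\|W\|_{L^2}+Jm^{-1+1/J}\|W\|_{L^J}\Big).$$
Here $|q_k(v,b)|\le C\ell^{-2}(1+b^2)$. Taking a maximum over polynomially many variables costs only a constant factor in $L^J$. Consequently, the largest entrywise difference between the matrices in (E2) and (7) has $L^J$ norm at most
$$C\ell^{-4}\big(\sqrt{J/m}+J^3m^{-1+1/J}\big).\tag{8}$$
The Lipschitz constant of $\hat\psi_{k,t}-\psi_{k,t}$ has $L^J$ norm at most $C\ell^{-2}J^{3/2}$. Using a $J^{-6}$-net of $\mathbb B$, we get
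$$\|e_t\|_{L^J}\le C\ell^{-2}\big(\sqrt{J/m}+J^{5/2}m^{-1+1/J}+J^{-9/2}\big).\tag{9}$$
Recall that $m\ge\ell^{-(4d+5)}$ and $J\asymp\ell^{-d}$. Hence (8) is $o(\ell^{-3}/J)$ and (9) is $o(1/J)$. The operator norm of a $J\times J$ matrix is at most $J$ times its largest absolute entry, so (E2) follows. Minkowski's inequality gives (E3).

**Step 3: isolating the noise.** Condition on a value of $\theta$ satisfying (E2) and (E3). Write the $m\times D$ array of outer weights as $a(t)=a^\perp(t)+\eta(t)W$, where $W$ is standard Gaussian and independent of $a^\perp$.

Let $A$ be the $m\times J$ matrix with entries $\ell^{3/2}(C_1m)^{-1/2}q_k(\theta_j(0))$. By (E2), $AA^\top\preceq I$. On an enlarged probability space we may therefore write $W=A\xi+W'$. Here $\xi$ is a standard Gaussian $J\times D$ array, and $W'$ is independent of $\xi$, with independent columns of covariance $I-AA^\top$.

Condition further on $a^\perp$, $W'$ and $U$. Only $\xi$ remains random, and the vector field is
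$$V_t^\xi(h)=V_t^0(h)+\kappa\,\eta(t)\sum_k\xi_k\hat\psi_{k,t}(h),\qquad \kappa=\Gamma\ell^{3/2}C_1^{-1/2}.$$
The weights from time $\tau$ onwards do not depend on $\xi$. Thus $F(x)=G(h_\tau^\xi(x))$ for a fixed Borel function $G$. Set $r=\kappa\int\eta$. By (5), $r\asymp\ell^s$.

Let $\mathcal S$ be the set of $\xi$ for which (E1) holds and $|\xi|\le C_2\sqrt J$. Choose $C_2$ so that the latter condition fails with probability at most $e^{-J}$.

For $u_k\in Z_k$ and $\xi,\xi'\in\mathcal S$, put $\delta_t=(h_t^\xi(u_k)-h_t^{\xi'}(u_k))_k$. Then $\delta_0=0$ and
$$\dot\delta_t=E_t+\kappa\,\eta(t)M_t(\xi-\xi'),\qquad |E_t|\le\Gamma N_t|\delta_t|,$$
where $N_t$ is evaluated at $\xi$ and $M_t=\big(\hat\psi_{k',t}(h_t^{\xi'}(u_k))\big)_{k,k'}$.

Let $\bar M$ be the $\eta$-weighted time average of $M_t$. By Step 1, (E1) and (E3), it is a diagonal matrix with entries at least $c_1$, plus a matrix of norm at most $c_1/2$. The weighted average of $\|M_t\|_{\mathrm{op}}$ is bounded. Grönwall's inequality gives
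$$|\delta_\tau-r\bar M(\xi-\xi')|\le C\ell\, r\,|\xi-\xi'|.$$
For small $\ell$, it follows that
$$c\,r|\xi-\xi'|\le|\delta_\tau|\le C\,r|\xi-\xi'|.\tag{10}$$

**Step 4: conclusion.** Draw the $u_k$ independently and uniformly from the $Z_k$. Partition each $Z_k$ into segments of equal length in $[r/2,r]$, parallel to the chosen coordinate axis. Condition on the segments containing the $u_k$.

Put $H(\xi,u)=(h_\tau^\xi(u_k))_k$. For $\xi\in\mathcal S$, the map $x\mapsto h_\tau^\xi(x)$ has a bounded Lipschitz constant. Together with (10), this shows that the range of $H$ has diameter at most $Cr\sqrt J$.

Lemma 1 now applies. Take $\varepsilon=c_3r$ with $c_3$ small. The probability that $\xi\in\mathcal S$ and that at least $J/2$ indices satisfy $|F(u_k)-f(u_k)|\le\varepsilon$ is at most $e^{-J}$.

On the other hand, suppose that $\int_{\cup_kZ_k}(F-f)^2\,\mathrm dx\le\varepsilon^2J\ell^d/4$. By Markov's inequality, at least $J/2$ indices then satisfy $|F(u_k)-f(u_k)|\le\varepsilon$, with probability at least $1/2$ over $u$. Since $J\ell^d\asymp1$ and the input density is bounded below, we conclude that
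$$\Pi(\|F-f\|\le c\ell^s)\le4e^{-J}+2e^{-J}.$$
This proves (i). For (ii), apply Lemma 2 with $\ell=\max\{n^{-1/(2s+d)},m^{-1/(4d+5)}\}$. ∎

### A.3 Proof of Theorem 4.2

Choose a direction in which both $f$ and the initial pre-activation have non-zero derivative at $x_*$. Orient it so that the pre-activation increases. Take a small cylinder around $x_*$ made of segments in this direction, each parametrised by arc length $u$.

We can choose the cylinder and a bounded neighbourhood $\mathcal N$ of $\bar w_0$ with the following properties. For all weights in $\mathcal N$ and on every segment, the function $u\mapsto v_1\cdot\iota(x(u))+b_1$ has derivative in $[c,C]$. It has a unique zero, located in the middle half of the segment. We call this zero the *kink*. It is a Lipschitz function of $(v_1,b_1)$. The derivative of $f$ along the segments is bounded away from zero.

Fix one segment. The estimates below are uniform in this choice. For constants $c_0,c_1,C_1$, put
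$$\ell=c_0J^{-3},\qquad\Delta=c_1\ell^2,\qquad\tau=4C_1J^3\ell^2=4C_1c_0\,\ell .$$
The weights stay in $\mathcal N$ during $[0,\tau]$, except with probability $Ce^{-c/\tau}$.

**Step 1: the kink visits many places.** Divide $[0,\tau]$ into $4J$ epochs of length $C_1J^2\ell^2$. The final interval of length $\Delta$ in each epoch is its *slot*. Call an epoch successful if both of the following hold:

- at the start of its slot, the kink is at least $10\ell$ from the corresponding positions in all earlier successful epochs;
- during its slot, the kink stays within $\ell$ of its starting position.

Also count an epoch as successful if the weights have left $\mathcal N$ by its end.

Given the past and the path of $v_1$, the bias at the start of a slot is Gaussian with standard deviation at least $c\sqrt{C_1}J\ell$. The values violating the first condition have Lebesgue measure at most $CJ\ell$. For large $C_1$, that condition therefore fails with conditional probability at most $1/8$. For small $c_1$, Brownian scaling gives the same bound for the second condition.

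By Azuma's inequality, there are at least $J$ successes, except with probability $e^{-2J}$. Suppose that this happens and that the weights other than $a_1$ stay in the projection of $\mathcal N$. In selecting slots, test membership of $\mathcal N$ only for $(v_1,b_1)$, which is all that this step uses. The selection is then independent of $a_1$.

Take the first $J$ successful slots and order them by their initial kink positions $z_1<\dots<z_J$. Put $Z_k=[z_k+2\ell,z_k+3\ell]$.

**Step 2: triangular dependence.** Condition on all weights other than $a_1$, and on $U$. Write $a_1=a^\perp+\sum_k\xi_k\eta_k$, with a tent $\eta_k$ on each selected slot and $\xi_k\in\mathbb R^D$.

Outside an event of probability $Ce^{-cJ}$, all $|\xi_k|\le\Delta^{-1/2}$ and $\sup_{[0,\tau]}|a^\perp|\le C$. Condition on such an $a^\perp$. Replace $\xi_k$ by zero whenever $|\xi_k|>\Delta^{-1/2}$. It suffices to study this modified network.

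For every value of $\xi$, its vector field is bounded and Lipschitz near $\iota(\mathcal X)$, uniformly in $J$. Trajectories therefore move by at most $C\tau$. Choose $c_0$ small. During slot $k$, the pre-activation of neuron 1 then lies in $[c\ell,C\ell]$ on trajectories from $Z_k$. It is negative on trajectories from $Z_{k'}$ for $k'<k$.

It follows that $F$ restricted to $Z_k$ depends only on $\xi_1,\dots,\xi_k$. As before, $F=G\circ h_\tau$ with $G$ independent of $\xi$.

**Step 3: conclusion.** Fix $\xi_1,\dots,\xi_{k-1}$, and put $r=\ell^4$. Choose a constant $R$ with $\mathbb P(|\xi_k|>R)\le1/8$. Compare the trajectories from the same $u\in Z_k$ for two values $\xi_k,\xi_k'$ in the ball of radius $R$.

The forcing term in their difference integrates to $\xi_k-\xi_k'$ times a positive scalar of order $\ell\int\eta_k\asymp r$. Grönwall's inequality bounds the remainder by $C\tau r|\xi_k-\xi_k'|$. Thus (10) holds for this single point.

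Split $Z_k$ into segments with lengths in $[r/2,r]$, and apply Lemma 1 with one point. Let $T_k$ be the fraction of $Z_k$ on which $|F-f|\le c_3r$. For small $c_3$,
$$\mathbb E[T_k\mid\xi_1,\dots,\xi_{k-1}]\le1/4 .$$
By Step 2, the $T_k$ are adapted to the sequence $(\xi_k)$. Azuma's inequality gives $\sum_kT_k\le J/2$, except with probability $e^{-J/8}$. Hence, except with probability $Ce^{-cJ}$, the integral of $(F-f)^2$ over the fixed segment is at least
$$(c_3r)^2\,\ell J/2\ge cJ^{-26}.$$

If $\|F-f\|^2\le c'J^{-26}$ with $c'$ small, this inequality must fail on at least half of the segments in the cylinder. By Fubini's theorem and Markov's inequality, that has probability at most $2Ce^{-cJ}$. This proves the prior mass bound. Lemma 2 with $J=\lceil n^{1/27}\rceil$ gives the risk bound. ∎

### A.4 Proof of Theorem 4.3

By scaling the inner weights, assume $\gamma=1$. Write the state as $(x,g,z,y)$, ignoring any further coordinates. Neuron 1 is deterministic and writes into $z$. Neurons 2, 3 and 4 each have one stochastic outer weight with mean zero, writing into $g$, $y$ and $y$ respectively. Their other outer weights vanish. A neuron is switched off by setting its inner weights to zero.

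**Step 1: construction.** Let $\varphi_1=1$. Enumerate the remaining functions $\cos(\pi\nu\cdot x/2)$ and $\sin(\pi\nu\cdot x/2)$ by increasing $|\nu|_\infty$, taking one of each pair $\pm\nu\in\mathbb Z^d\setminus\{0\}$. On $\mathcal X$ we can write $\varphi_k(x)=\chi_k(\omega_k\cdot x)$. Here $|\omega_k|_1\le1$, and $\chi_k$ is smooth, supported in $[-2,2]$, and satisfies $\|\chi_k\|_{C^3}\le Ck^3$. Put $\lambda_k=k^{-11}/20$.

During $[0,1/3]$, neuron 2 has zero input weights and a smooth nonnegative bump as its bias. This makes $g$ a nondegenerate centred Gaussian that does not depend on $x$.

Partition $[1/3,2/3)$ into intervals of lengths proportional to $k^{-2}$. Divide the $k$th interval into three equal parts.

1. Neuron 1 has pre-activation $k^{-3}(\omega_k\cdot x-u(t))$, while $u(t)$ moves smoothly from $-2$ to $2$. Its outer weight is $\lambda_kk^3\dot u(t)\chi_k''(u(t))$. Its inner weights are switched on and off smoothly while $\dot u=0$. The identity $\int\chi_k''(u)(\omega_k\cdot x-u)_+\mathrm du=\varphi_k(x)$ shows that this sets $z=\lambda_k\varphi_k(x)$.
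2. Neuron 3 has pre-activation $\rho_k(t)(g-\sqrt k+z)$, where $\rho_k$ is a fixed smooth nonnegative bump rescaled to this part and to height $k^{-3}$. This adds $\beta_k(g-\sqrt k+z)_+$ to $y$. Here $\beta_k$ is the integral of $\rho_k$ against the neuron's stochastic weight.
3. The first part is repeated with the opposite outer weight, which restores $z=0$.

The $C^1$ norms of the deterministic weights on the $k$th interval tend to zero. The paths therefore extend to $C^1$ functions at $2/3$.

During $[2/3,1]$, neuron 4 has pre-activation $\rho(t)y$ for a smooth nonnegative bump $\rho$. This multiplies positive values of $y$ by $e^{g'}$, where $g'$ is a nondegenerate centred Gaussian. It leaves negative values unchanged. Therefore
$$F(x)=\operatorname{clip}_{[0,1]}\Big(e^{g'}\sum_k\beta_k\big(g-\sqrt k+\lambda_k\varphi_k(x)\big)_+\Big),\tag{11}$$
where $g$, $g'$ and $(\beta_k)$ are independent, and the sum has finitely many non-zero terms.

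The covariance of $(\beta_k)_{k\le N}$ is at most $CI$. It is at least $cN^{-12}I$, because a tent on the support of $\rho_k$ contributes to $\beta_k$ an independent Gaussian of standard deviation at least $ck^{-6}$.

**Step 2: prior mass.** Extend $f$ to a $4$-periodic function with comparable Hölder norm. By Jackson's theorem, there is a sum $f_N=\sum_{k\le N}f_k\varphi_k$ with
$$N\asymp\varepsilon^{-d/\alpha},\qquad |f_k|\le C,\qquad \|f-f_N\|_\infty\le\varepsilon/2 .$$

Require $g$ to lie in the middle third of $[\sqrt N,\sqrt{N+1}]$. Require also that $g'\in[C_1\log N,\,C_1\log N+1]$. Together these conditions have probability at least $e^{-CN}$.

In (11), the terms with $k>N$ now vanish, and the other terms are in the linear part of the ReLU. Leaving aside the factor $e^{g'}$, the map from $(\beta_k)_{k\le N}$ to the coefficients of $\varphi_1,\dots,\varphi_N$ is triangular. It and its inverse have norms polynomial in $N$.

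For large $C_1$, the vector that produces $f_N$ thus has norm at most $N^{-6}$. Every vector within distance $\varepsilon N^{-C}$ of it gives $\|F-f\|_\infty\le\varepsilon$. By the covariance bounds, the Gaussian density on this ball is at least $e^{-CN}$. Consequently,
$$\Pi(\|F-f\|_\infty\le\varepsilon)\ge\exp\big(-C\varepsilon^{-d/\alpha}\log(1/\varepsilon)\big).\tag{12}$$

**Step 3: the posterior.** Put $\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}$. Restrict $\Pi$ to the ball in (12) with $\varepsilon=\varepsilon_n$, and apply Jensen's inequality. The noise term is conditionally Gaussian with variance at most $n\varepsilon_n^2$. Hence the evidence ratio $Z_n$ of Lemma 2 satisfies $Z_n\ge e^{-C_3n\varepsilon_n^2}$, except with probability $e^{-n\varepsilon_n^2/8}$.

Let $N'=\lceil C_4n\varepsilon_n^2\rceil$. Let $\mathcal F_n$ be the set of outputs for which $g$, $g'$ and the supremum norm of neuron 3's stochastic weight are at most $\sqrt{N'}$. For large $C_4$, Gaussian tail bounds give
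$$\Pi(\mathcal F_n^c)\le e^{-(C_3+1)n\varepsilon_n^2}.$$

For fixed $g$, the elements of $\mathcal F_n$ are clipped members of a linear space of dimension at most $N'$. Such a class has $L^2(P)$ covering numbers at most $(C/\varepsilon)^{CN'}$ (van der Vaart & Wellner, 1996, Section 2.6).

We have $F=0$ for $g\le0$. On $\mathcal F_n$, formula (11) is $C\sqrt{N'}e^{\sqrt{N'}}$-Lipschitz in $g$. Discretising $g\in[0,\sqrt{N'}]$ shows that $\mathcal F_n$ has log covering number at most $Cn\delta_n^2$ at radius $\delta_n=\varepsilon_n\sqrt{\log n}$.

For $[0,1]$-valued regression functions, the Hellinger distance between observation laws is equivalent to $\|\cdot\|$. We may therefore apply the Le Cam–Birgé tests over this cover (Ghosal et al., 2000, Section 7). For a large constant $M$, they give a test of $f$ against $\{F\in\mathcal F_n:\|F-f\|>M\delta_n\}$ with both error probabilities at most $e^{-cM^2n\delta_n^2}$.

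Combining this test with the bounds on $Z_n$ and $\Pi(\mathcal F_n^c)$ gives
$$\mathbb E\,\Pi_n(\|F-f\|>M\delta_n)\le Ce^{-cn\varepsilon_n^2}.$$
Since $\|F-f\|\le1$, we obtain $R_n\le C\delta_n^2\le Cn^{-2\alpha/(2\alpha+d)}\log^2n$, uniformly over the Hölder ball. The prior does not depend on $n$, so averaging these bounds gives the same estimate for $\bar R_n$. ∎
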